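\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}

\begin{document}
\title[The best bandwidth in supremum norm]{The best bandwidth in supremum norm for the transformation kernel estimator of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the bandwidth that minimizes the expected maximal deviation of the transformation kernel estimator from a smooth bivariate copula. We prove, uniformly in the bandwidth $h$, that $\sqrt n$ times this risk behaves like $\mu-A\sqrt h+Bnh^4$, with $A,B>0$. The best bandwidth is therefore of order $n^{-2/7}$, instead of the order $n^{-1/3}$ known for squared error, and the empirical copula needs of the order of $n^{6/7}$ more observations to do as well. A data-driven bandwidth attains the optimal gain. Finally, for analytic models, we show that the best bandwidth for the sample at hand obeys a dichotomy: it is at most $n^{-1/3}\log n$ or of order $n^{-1/4}$, each with limiting probability $1/2$.
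\end{abstract}

\maketitle

\section{Introduction}
Consider $n$ independent copies $(X_i,Y_i)$ of a random pair with continuous margins and copula $C$. Let $\hat U_i$ and $\hat V_i$ be the ranks of $X_i$ and $Y_i$, divided by $n+1$. Omelka, Gijbels and Veraverbeke \cite{ogv} (2009) proposed to estimate $C$ by
\begin{equation}\label{est}
\hat C_{n,h}(u,v)=\frac1n\sum_{i=1}^nK\Big(\frac{\phi^{-1}(u)-\phi^{-1}(\hat U_i)}{h}\Big)K\Big(\frac{\phi^{-1}(v)-\phi^{-1}(\hat V_i)}{h}\Big),
\end{equation}
where $K$ and $\phi$ are distribution functions. For $h=0$ we take the empirical copula $C_n(u,v)=n^{-1}\sum_i\I\{\hat U_i\le u,\hat V_i\le v\}$.

Seck, Ba and Lo \cite{sbl} (2016) study the maximal deviation of \eqref{est}, uniformly in $h$. They then select $h$ by a squared error criterion adapted from Sarda \cite{sar} (1993). This raises the question of which bandwidth is best for the maximal deviation itself. Writing $\|\cdot\|$ for the supremum norm on $(0,1)^2$, we want to minimize
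\[
\Rk_n(h)=\E L_n(h),\qquad L_n(h)=\sqrt n\,\|\hat C_{n,h}-C\|.
\]

The known limit theorems in supremum norm do not decide this. They show that smooth estimators are asymptotically as good as empirical ones over a wide range of bandwidths; see \cite{ogv}, Mason and Swanepoel \cite{ms} (2013), Segers \textit{et al.} \cite{sst} (2017) and Kojadinovic \cite{koj} (2022). The gain from smoothing has been quantified for squared error. There the best bandwidth and the relative gain are both of order $n^{-1/3}$; see Azzalini \cite{azz} (1981), Reiss \cite{rei} (1981), Bowman \textit{et al.} \cite{bhp} (1998) and, for copulas, Chen and Huang \cite{ch} (2007). The simulations in \cite{ogv} suggest that a bandwidth suited to the Cram\'er--von Mises distance is too small for the Kolmogorov--Smirnov distance. We have found no expansion in $h$ of the latter risk in the literature, even for univariate distribution functions.

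We show that the two losses lead to different exponents. The error process has a sharp peak at its maximum, and smoothing lowers the peak by an amount of order $\sqrt h$. The normalized bias has size $\sqrt n h^2$, but the peak is as likely to be positive as negative, so on average only the square of the bias matters. Balancing $\sqrt h$ against $nh^4$ gives $n^{-2/7}$.

The constant in front of $\sqrt h$ comes from zooming in at the maximum. This idea is due to Asmussen, Glynn and Pitman \cite{agp} (1995), who used it for the discretization error of Brownian motion. Ivanovs \cite{iva} (2018) extended it to L\'evy processes. Most of our work consists in carrying it over to the two-parameter limit of the empirical copula process.

Put $\rho(u)=\min(u,1-u)$, $Q_\delta=[\delta,1-\delta]^2$ and $a=\phi'\circ\phi^{-1}$. The letters $\kappa$ and $p$ denote positive constants that depend only on $C,\phi,K$ and may change from line to line. We assume throughout:
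\begin{itemize}
\item[(K)] $K$ has a symmetric probability density $k$ supported on $[-1,1]$.
\item[(T)] $\phi:\mathbb R\to(0,1)$ is an increasing bijection with three bounded continuous derivatives, and $\rho^p/\kappa\le a\le\kappa\sqrt\rho$.
\item[(C.1)] $C$ has four continuous derivatives on $(0,1)^2$. With $c=C_{uv}$,
\[
|C_{uu}|\le\kappa/\rho(u),\qquad |C_{vv}|\le\kappa/\rho(v),\qquad 0<c\le\kappa/\sqrt{\rho(u)\rho(v)}.
\]
\item[(C.2)] On $Q_\delta$, $1/c$ and the derivatives of $C$ of orders three and four are bounded by $\kappa\delta^{-p}$.
\end{itemize}
The probit and logit transformations satisfy (T). The upper bounds in (C.1) are condition (9) of \cite{ogv}, where they are verified for the Clayton, Gumbel, normal and Student copulas. For the members of these families with positive density, and for the Frank and independence copulas, the remaining conditions can be read off the explicit formulas.

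Section 2 contains the expansion of the risk and its consequences. Section 3 gives a data-driven bandwidth. Section 4 treats the bandwidth that minimizes $L_n$ itself. The auxiliary results are proved in the Appendix.

\section{Main results}
Let $W$ be Gaussian white noise on the unit square with intensity $dC$. For $x=(u,v)\in(0,1)^2$ put
\[
\psi_x(z)=\I\{z\le x\}-C(x)-C_u(x)\big(\I\{z_1\le u\}-u\big)-C_v(x)\big(\I\{z_2\le v\}-v\big),
\]
and put $\psi_x=0$ for all other $x$. The field $\G(x)=W(\psi_x)$ is the weak limit in supremum norm of $\CC_n=\sqrt n(C_n-C)$; see Segers \cite{seg} (2012). We check below that $|\G|$ attains its maximum $M$ at a single point $\tau=(\tau_1,\tau_2)$. Let $\sg$ be the sign of $\G(\tau)$, and set
\[
\mu=\E M,\qquad \sigma_1=\sqrt{C_u(1-C_u)},\qquad \sigma_2=\sqrt{C_v(1-C_v)}.
\]
Let $(R(t))_{t\ge0}$ and $(R(-t))_{t\ge0}$ be independent three-dimensional Bessel processes started at $0$. Define
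\[
\gamma=\E\min_{t\in\mathbb R}\int R(t+s)k(s)\,ds,\qquad
A=\gamma\,\E\Big[\sigma_1(\tau)\sqrt{a(\tau_1)}+\sigma_2(\tau)\sqrt{a(\tau_2)}\Big].
\]
Since $R$ is positive away from $0$ and tends to infinity, $0<A<\infty$. Finally, let
\[
b(u,v)=\frac12\int s^2k(s)\,ds\;\Big[a(u)^2C_{uu}+\phi''(\phi^{-1}(u))C_u+a(v)^2C_{vv}+\phi''(\phi^{-1}(v))C_v\Big].
\]

\begin{theorem}\label{t1}
The limit
\begin{equation}\label{B}
B=\lim_{\eps\to0}\eps^{-2}\big(\E\|\G+\eps b\|-\mu\big)
\end{equation}
exists, and $0<B<\infty$. If $nb_n^4\to0$, then uniformly in $0\le h\le b_n$,
\[
\Rk_n(h)=\mu-A\sqrt h+Bnh^4+o\big(\sqrt h+nh^4\big)+O\big(n^{-1/6}\log n\big).
\]
\end{theorem}

\begin{theorem}\label{t2}
Put
\[
h_n^*=\Big(\frac{A}{8Bn}\Big)^{2/7},\qquad g^*=\frac{7A}8\Big(\frac A{8B}\Big)^{1/7}.
\]
Then $n^{1/7}\{\Rk_n(0)-\inf_{h\ge0}\Rk_n(h)\}\to g^*$. A deterministic sequence $h_n\ge0$ satisfies $n^{1/7}\{\Rk_n(0)-\Rk_n(h_n)\}\to g^*$ if and only if $h_n/h_n^*\to1$.
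\end{theorem}

Thus a bandwidth of order $n^{-1/3}$ or smaller obtains a vanishing fraction of the possible gain. Since $\Rk_n(0)=\mu+o(n^{-1/7})$, we also obtain the deficiency of the empirical copula.

\begin{corollary}
Let $n'$ be the least integer such that $\E\|C_{n'}-C\|\le\inf_{h}\E\|\hat C_{n,h}-C\|$. Then $n'-n\sim(2g^*/\mu)\,n^{6/7}$.
\end{corollary}

Before the proofs we collect some facts about the bias and about $\G$. Below, $|x|$ is the maximum norm, $C(J)$ is the mass of a rectangle $J$, $\|a\|=\sup a$, and $0<\delta\le1/8$.

\subsection*{The bias}
Put $T_su=\phi(\phi^{-1}(u)+s)$, so that $|T_su-T_{s'}u|\le\|a\||s-s'|$, and let
\[
S_hf(u,v)=\iint f(T_{hs}u,T_{ht}v)k(s)k(t)\,ds\,dt.
\]
Then $\|S_hf\|\le\|f\|$ and $\hat C_{n,h}=S_hC_n$. Hence
\[
L_n(h)=\|S_h\CC_n+\beta_{n,h}\|,\qquad \beta_{n,h}=\sqrt n\,(S_hC-C).
\]
By (T) and (C.1), the function $\tilde C(s,t)=C(\phi(s),\phi(t))$ has bounded second derivatives. In these coordinates $b$ is a positive multiple of its Laplacian. So $b$ is bounded, and $b\not\equiv0$ by Liouville's theorem. On $Q_\delta$, the derivatives $b_u,b_v,b_{uv}$ and the third derivatives of $\tilde C$ are $O(\delta^{-p})$. Taylor's formula and the symmetry of $k$ give
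\begin{gather}
\|S_hC-S_{h'}C\|\le\kappa|h^2-h'^2|,\label{b1}\\
\sup_{Q_{2\delta}}|S_hC-C-h^2S_hb|\le\kappa\delta^{-p}h^3\quad\text{if }\|a\|h\le\delta.\label{b2}
\end{gather}
Moreover,
\begin{equation}\label{b3}
\|S_hC-C\|\ge\min(h^2,1)/\kappa\qquad(h\ge0).
\end{equation}
For small $h$ this follows from \eqref{b2}. If $h\to h_0\in(0,\infty)$, then $S_hC\to S_{h_0}C$ pointwise, and $S_{h_0}C\ne C$ because adding nondegenerate independent noise changes a probability law. If $h\to\infty$, then $S_hC\to1/4$ pointwise.

\subsection*{The limit field}
The following lemma is proved in the Appendix.

\begin{lemma}\label{inc}
If $x,y\in[0,1]^2$ differ in one coordinate, then $\psi_x-\psi_y$ is almost everywhere a sum of at most four terms $\lambda(\I_J-C(J))$, where $J$ is a rectangle, $|\lambda|\le1$ and $\lambda^2C(J)\le\kappa|x-y|$.
\end{lemma}

By Kolmogorov's criterion, $\Xi=\sup_{x\ne y}|\G(x)-\G(y)|/|x-y|^{1/3}$ has moments of all orders.

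Call $g$ a \emph{test function} if it has compact support in $(0,1)^2$ and continuous derivatives $g_u,g_v,g_{uv}$. Put $\dot g=g_{uv}/c$, with norm $\|\dot g\|_2$ in $L^2(dC)$. Direct integration gives $\E[W(\dot g)\G(x)]=g(x)$, so $g$ lies in the Cameron--Martin space of $\G$. This has the following standard consequences.
\begin{itemize}
\item[(G.1)] Under the density $\exp(W(\dot g)-\|\dot g\|_2^2/2)$, the field $\G$ has the law of $\G+g$. Also $\PP(\|\G-g\|<\eps)>0$ for all $\eps>0$.
\item[(G.2)] If $\|\dot g\|_2\le1$, then $\G$ has the law of $G'+Zg$, where $G'$ is a continuous field and $Z$ is an independent standard normal variable.
\item[(G.3)] The values of $\G$ at distinct interior points form a nondegenerate Gaussian vector.
\end{itemize}
A continuous Gaussian process on a $\sigma$-compact metric space, whose increments all have positive variance, has almost surely at most one maximizer \cite[Lemma 2.6]{kp}. By (G.3) this applies to $(\sg',x)\mapsto\sg'\G(x)$ on $\{\pm1\}\times(0,1)^2$. So $(\sg,\tau)$ is well defined.

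By (G.3) we also have $\PP(M\le t)=O(t^m)$ for every $m$. Splitting according to whether $\Xi>\delta^{-1/6}$, we get, for all fixed $\lambda$ and $m$,
\begin{equation}\label{bd}
\PP\big(M\le\lambda(1+\Xi)\delta^{1/3}\big)=O(\delta^m),\qquad\text{and so}\qquad\PP(\tau\notin Q_\delta)=O(\delta^m).
\end{equation}
Suppose that two random functions satisfy $\|F_i-\G\|\le\kappa(1+\Xi)\delta^{1/3}$. Outside the first event in \eqref{bd}, with $\lambda$ large, both norms $\|F_i\|$ are suprema over $Q_{2\delta}$. Therefore
\begin{equation}\label{loc}
\big|\E\|F_1\|-\E\|F_2\|\big|\le\E\sup_{Q_{2\delta}}|F_1-F_2|+O(\delta^m).
\end{equation}

Fix smooth functions $0\le\chi_\delta\le1$, equal to $1$ on $Q_\delta$ and supported in $Q_{\delta/2}$, whose $j$th derivatives are $O(\delta^{-j})$. Then $b^\delta=\chi_\delta b$ is a test function. Fix $p_0\ge1$ such that $\|\dot b^\delta\|_2\le\kappa\delta^{-p_0}$ and \eqref{b2} holds with $p=p_0$.

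\begin{proof}[Proof of Theorem \ref{t1}]
We use three propositions, proved in the Appendix. They deal with the Gaussian approximation, the gain from smoothing and the cost of the bias.

\begin{proposition}\label{p1}
We have
\[
\sup_{h\ge0}\big|\Rk_n(h)-\E\|S_h\G+\beta_{n,h}\|\big|=O(n^{-1/6}\log n).
\]
Every moment of $\|\CC_n\|$ is bounded in $n$. With probability $1-O(n^{-2})$,
\begin{equation}\label{mod}
|\CC_n(x)-\CC_n(y)|\le\kappa\big(\sqrt{|x-y|\log n}+n^{-1/4}\log n\big)\quad\text{for all }x,y.
\end{equation}
\end{proposition}

\begin{proposition}\label{p2}
Let $D_h=M-\|S_h\G\|$. As $h\to0$, $\E D_h\sim A\sqrt h$ and $\E D_h^2=O(h)$.
\end{proposition}

\begin{proposition}\label{p3}
The limit \eqref{B} exists in $(0,\infty)$. There are numbers $B_\delta$, tending to $B$ as $\delta\to0$, such that for $0\le\eps\le\delta^{p_0}$,
\begin{equation}\label{Bd}
\E\|\G+\eps b^\delta\|=\mu+B_\delta\eps^2+O(\eps^4\delta^{-4p_0}).
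\end{equation}
\end{proposition}

Proposition \ref{p1} covers $h=0$. For $0<h\le b_n$ put
\[
\eps=\sqrt nh^2,\qquad\vartheta=\max(h,\eps),\qquad\delta=\vartheta^{1/(4p_0)}.
\]
These tend to $0$ uniformly in $h$, and $\eps\delta^{-p_0}\le\vartheta^{3/4}$. By \eqref{b1}, \eqref{b2} and \eqref{loc},
\[
\E\|S_h\G+\beta_{n,h}\|=\E\|S_h(\G+\eps b^\delta)\|+O(h\vartheta^{3/4}+\vartheta^3).
\]
Let $\mathcal E$ be the density in (G.1) for $g=\eps b^\delta$. The $L^2$ norm of $\mathcal E-1$ is $O(\vartheta^{3/4})$. Hence, by Proposition \ref{p2} and the Cauchy--Schwarz inequality,
\[
\E\|S_h(\G+\eps b^\delta)\|=\E[(M-D_h)\mathcal E]=\E\|\G+\eps b^\delta\|-\E D_h+O(\sqrt h\,\vartheta^{3/4}).
\]
Since $\eps^4\delta^{-4p_0}\le\eps^3$, Propositions \ref{p2} and \ref{p3} show that the right side equals $\mu+B\eps^2-A\sqrt h+o(\sqrt h+\eps^2)$. Also $\vartheta^3=o(\sqrt h+\eps^2)$. Proposition \ref{p1} now gives the theorem.
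\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take any sequence $h_n\ge0$, and pass to a subsequence along which $\sqrt nh_n^2\to\eps\in[0,\infty]$.

If $\eps=\infty$, then $\Rk_n(h_n)\ge\|\beta_{n,h_n}\|-\E\|\CC_n\|\to\infty$ by \eqref{b3}.

If $0<\eps<\infty$, then $S_{h_n}\G+\beta_{n,h_n}\to\G+\eps b$ pointwise. Proposition \ref{p1} and Fatou's lemma give $\liminf\Rk_n(h_n)\ge\E\|\G+\eps b\|$. This exceeds $\mu$, because it is convex in $\eps$ and $B>0$.

In these two cases the normalized gain tends to $-\infty$. If $\eps=0$, put $t_n=n^{2/7}h_n$. Theorem \ref{t1} gives
\begin{equation}\label{curve}
n^{1/7}\{\Rk_n(0)-\Rk_n(h_n)\}=(A+o(1))\sqrt{t_n}-(B+o(1))t_n^4+o(1).
\end{equation}
The function $A\sqrt t-Bt^4$ has the unique maximizer $(A/(8B))^{2/7}$, and its maximum is $g^*$. Both assertions follow.
\end{proof}

\section{Bandwidth choice}
The constants $A$ and $B$ depend on $C$, but \eqref{curve} allows us to estimate them from small subsamples. Let $m=\lfloor\sqrt n\rfloor$, and form $N=\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. Let $\hat C^{(j)}_{m,h}$ be the estimator \eqref{est} computed from the ranks within block $j$. Put
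\[
\hat\Rk(h)=\frac{\sqrt m}N\sum_{j=1}^N\|\hat C_{m,h}^{(j)}-C_n\|,\qquad y_t=m^{1/7}\{\hat\Rk(0)-\hat\Rk(tm^{-2/7})\},
\]
and
\[
\hat A=\frac{256y_1-y_4}{254},\qquad\hat B=\frac{2y_1-y_4}{254},\qquad\hat h_n=\Big(\frac{\hat A}{8\hat Bn}\Big)^{2/7}.
\]
We set $\hat h_n=0$ unless $\hat A$ and $\hat B$ are both positive.

\begin{theorem}\label{t3}
We have $\hat h_n/h_n^*\to1$ almost surely, and
\[
n^{1/7}\{\Rk_n(0)-\E L_n(\hat h_n)\}\to g^*.
\]
\end{theorem}

\begin{proof}
Replacing $C_n$ by $C$ changes $\hat\Rk(h)$ by at most $n^{-1/4}\|\CC_n\|$. It turns $\hat\Rk(h)$ into an average of $N$ independent copies of $L_m(h)$. At the three bandwidths used, all moments of $L_m(h)$ are bounded, by \eqref{b1} and Proposition \ref{p1}. By the inequalities of Marcinkiewicz--Zygmund and Markov, $|\hat\Rk(h)-\Rk_m(h)|\le n^{-1/5}$ at these bandwidths, with probability $1-O(n^{-2})$.

Let $h_n$ be defined like $\hat h_n$, with $\Rk_m$ in place of $\hat\Rk$. By \eqref{curve}, the corresponding values of $y_1$ and $y_4$ tend to $A-B$ and $2A-256B$. So $h_n\sim h_n^*$. Since $m^{1/7}n^{-1/5}=o(n^{-1/8})$, we have $|\hat h_n/h_n-1|\le n^{-1/8}$ with probability $1-O(n^{-2})$. This proves the first assertion.

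When \eqref{mod} also holds, \eqref{b1} gives
\[
|L_n(\hat h_n)-L_n(h_n)|\le\kappa\Big(n^{-1/14-1/8}+\sqrt{n^{-2/7-1/8}\log n}+n^{-1/4}\log n\Big)=o(n^{-1/7}).
\]
The exceptional events contribute $O(n^{-3/2})$ to the expectation, because $L_n\le\sqrt n$. Now apply Theorem \ref{t2} to $h_n$.
\end{proof}

The remainders in these results decrease slowly, and we make no claim about the performance of $\hat h_n$ in small samples.

\section{The best bandwidth for a given sample}
In a simulation study $C$ is known, and one can minimize $L_n(h)$ separately for each sample. Let $\tilde h_n$ be a minimizer over $[0,1]$; it exists because $L_n$ is lower semicontinuous. This benchmark turns out to be far from $h_n^*$.

\begin{theorem}\label{t4}
Suppose in addition that $\phi$ is real analytic and that $C$ is real analytic on $(0,1)^2$. Then $\tilde h_n=O_\PP(n^{-1/4})$, and
\[
\PP(\tilde h_n\le b_n)\to\tfrac12\qquad\text{whenever}\quad n^{-1/3}\log n\le b_n=o(n^{-1/4}).
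\]
\end{theorem}

All the examples named in the Introduction are analytic.

\begin{proof}
The function $b$ is analytic and not identically zero. Each of its zeros therefore lies in a set $\{\partial^\alpha b=0,\ \nabla\partial^\alpha b\ne0\}$ for some multi-index $\alpha$. So the zeros are covered by countably many Lipschitz graphs over the coordinate axes. By Lemma \ref{zoom}(iii) in the Appendix, $b(\tau)\ne0$ almost surely. As $\G$ is symmetric, $\sg b(\tau)$ takes each sign with probability $1/2$.

The loss $L_n$ is a function of $\CC_n$, so we may use a representation in which $\|\CC_n-\G\|\to0$ almost surely. By the Borel--Cantelli lemma, \eqref{mod} holds for all large $n$. The inequality $L_n(\tilde h_n)\le L_n(0)$ implies $\|\beta_{n,\tilde h_n}\|\le2\|\CC_n\|$. Hence $\tilde h_n=O(n^{-1/4})$ by \eqref{b3}.

Suppose that $\sg b(\tau)>0$. Choose $x_n\to\tau$ with $\sg\CC_n(x_n)\ge\|\CC_n\|-1/n$ for large $n$. Evaluate the error at $x_n$ and use \eqref{b2} and \eqref{mod}. For large $n$ and all $h\in[n^{-1/3}\log n,n^{-1/5}]$, this gives
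\[
L_n(h)-L_n(0)\ge\tfrac12\sg b(\tau)\sqrt nh^2-\kappa\big(\sqrt{h\log n}+n^{-1/4}\log n\big)>0.
\]
So $\tilde h_n\le b_n$ eventually.

Suppose that $\sg b(\tau)<0$. There are $\eta>0$ and a compact neighbourhood of $\tau$ on which $\sg b\le-\eta$ and $\sg\G\ge M/2$, and outside which $|\G|\le M-\eta$. For small $t>0$, \eqref{b1} and \eqref{b2} give
\[
\limsup_n L_n(tn^{-1/4})\le\max(M-\eta t^2,\ M-\eta+\kappa t^2)<M.
\]
But $L_n\to M$ uniformly on $[0,b_n]$. So $\tilde h_n>b_n$ eventually.
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{inc}]
By symmetry, take $x=(u,v)$ and $y=(u',v)$, with $0<v<1$ and $\rho(u)\le\rho(u')$. The formula for $\psi_x$ remains valid for $u\in\{0,1\}$, with any value of $C_u$ in $[0,1]$. Put $e_u=\I\{z_1\le u\}-u$. Then $\psi_y-\psi_x$ is the sum of
\begin{gather*}
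\I\{z\le y\}-\I\{z\le x\}-C(y)+C(x),\qquad -C_u(y)(e_{u'}-e_u),\\
-[C_u(y)-C_u(x)]\,e_u,\qquad -[C_v(y)-C_v(x)]\,(\I\{z_2\le v\}-v).
\end{gather*}
The first two terms involve rectangles of mass at most $|u-u'|$. After taking complements if necessary, the last two involve rectangles of masses $\rho(u)$ and $\rho(v)$. For the third term, use $|C_u(y)-C_u(x)|\le\min(1,\kappa|u-u'|/\rho(u))$.

For the fourth, let $g(t)=|C_v(u',t)-C_v(u,t)|\le1$, so that $\int_0^1g=|u-u'|$. By (C.1), $g\ge g(v)/2$ on an interval of length $g(v)\rho(v)/\kappa$. Hence $g(v)^2\rho(v)\le\kappa|u-u'|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $\alpha_n$ be the empirical process of the sample $(U_i,V_i)$ with uniform margins, and put $Z_n(x)=\alpha_n(\psi_x)$.

\textbf{Linearization.} We need the representation of Stute \cite{stu} and Segers \cite{seg} in expectation. Apply Bernstein's inequality to the rectangles with corners on the grid of mesh $1/n$, and bracket the other rectangles between these. With probability $1-O(n^{-2})$,
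\[
|\alpha_n(J)|\le\kappa\big(\sqrt{C(J)\log n}+n^{-1/2}\log n\big)\quad\text{for all rectangles }J.
\]
We work on this event. By Lemma \ref{inc}, $Z_n$ satisfies \eqref{mod}.

Let $u'$ be the order statistic of the $U_i$ of rank $\lfloor(n+1)u\rfloor$, taken as $0$ for rank $0$. Define $v'$ likewise and put $x'=(u',v')$. Then
\begin{equation}\label{lin}
\begin{gathered}
\CC_n(x)=\alpha_n([0,x'])+\sqrt n\{C(x')-C(x)\},\\
\big|\sqrt n(u'-u)+\alpha_n([0,u']\times[0,1])\big|\le n^{-1/2},
\end{gathered}
\end{equation}
and similarly for $v'$. Suppose that $\rho(u),\rho(v)\ge n^{-3/4}$. Since $\rho(u')\le\rho(u)+|u'-u|$, we get $|u'-u|\le\kappa\sqrt{\rho(u)\log n/n}\le\rho(u)/2$ for large $n$, and likewise for $v$. By (C.1), the remainder in the first order expansion of $C(x')-C(x)$ is $O(\log n/n)$. Replacing $x'$ by $x$ inside $\alpha_n$ costs $O(n^{-1/4}\log n)$. Thus $|\CC_n(x)-Z_n(x)|\le\kappa n^{-1/4}\log n$.

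At the remaining points, $\CC_n$ and $Z_n$ are each of this order, by comparison with the nearest boundary point. Here we use that the margins of $C_n$ are within $1/n$ of uniform, so that $|C_n(x)-C_n(y)|\le2|x-y|+4/n$. This proves \eqref{mod}. Since $\|\CC_n-Z_n\|\le4\sqrt n$ always, it also proves
\begin{equation}\label{stute}
\E\|\CC_n-Z_n\|=O(n^{-1/4}\log n).
\end{equation}
By \eqref{lin}, $\|\CC_n\|\le3\sup_x|\alpha_n([0,x])|+2$. The moments of the right side are bounded by Kiefer's sub-Gaussian tail bound \cite{kie}.

\textbf{Gaussian replacement.} Fix $h$. The map $u\mapsto u+\int T_{hs}u\,k(s)\,ds$ is an increasing bijection from $(0,1)$ to $(0,2)$. Take as a grid the preimages of the multiples of $1/n$. By monotonicity, every $u$ has a grid point $\bar u$ with
\[
|u-\bar u|+\int|T_{hs}u-T_{hs}\bar u|\,k(s)\,ds\le1/n.
\]
Restricting the suprema to the product grid therefore changes $L_n(h)$ by $O(n^{-1/2})$, and changes $\|S_h\G+\beta_{n,h}\|$ by at most $\kappa(1+\Xi)n^{-1/3}$.

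By \eqref{stute}, it remains to compare the expected maxima of $\pm(S_hZ_n+\beta_{n,h})$ and $\pm(S_h\G+\beta_{n,h})$ over at most $8n^2$ indices. We use Lindeberg's method with a smooth maximum, as in \cite{cha,cck}. The function $\lambda^{-1}\log\sum_ie^{\lambda y_i}$ is within $\lambda^{-1}\log(8n^2)$ of $\max_iy_i$. The absolute values of its third derivatives sum to at most $6\lambda^2$. Replace the $n$ summands of $Z_n$, one at a time, by independent copies of $n^{-1/2}\G$. The first two moments agree, $|\psi_x|\le3$, and $\E M^3<\infty$. The total error is thus $O(\lambda^{-1}\log n+\lambda^2n^{-1/2})$. Take $\lambda=n^{1/6}$.
\end{proof}

Proposition \ref{p2} requires three lemmas. The idea is to condition on the noise outside a thin strip and then sum over strips. This works because only a bounded number of strips, on average, compete for the maximum.

For $r=4^{-j}$, $j\ge0$, divide $[0,1)$ into intervals $I=[u_I,u_I+r)$, and put $I^*=[u_I-r,u_I+2r]$. Let $\hat I$ be the interval containing $\tau_1$. Sums over $I$ run over the intervals that meet $[\delta,1-\delta]$. For these, define
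\[
\Delta_I(f)=\|f\|-\sup\{|f(x)|:x\in Q_\delta,\ x_1\in I\}.
\]
Note that $|\Delta_I(f)-\Delta_I(f')|\le2\|f-f'\|$.

\begin{lemma}\label{few}
For all $r$ and all $\lambda\ge1$, $\ \sum_I\PP(\Delta_I(\G)\le\lambda\sqrt r)\le\kappa\delta^{-p}\lambda^2$.
\end{lemma}

\begin{proof}
Fix a smooth function $0\le\theta\le1$, equal to $1$ on $[0,1]$ and supported in $(-1,2)$. Put
\[
t=\eta\sqrt r,\qquad g_I(u,v)=t\,\theta\big((u-u_I)/r\big)\chi_\delta(u,v).
\]
By (C.2), $\|\dot g_I\|_2\le\kappa\eta\delta^{-p}$ for all $r$ and $I$. Choose $\eta=\delta^p/\kappa\le1$ so that this is at most $1$. By (G.2), $\G$ has the law of $G_I'+Zg_I$. Define
\[
N_j(y)=\sum_I\PP(\Delta_I(\G)\le y),\qquad N'(\lambda)=\sum_I\PP(\Delta_I(G'_I)\le\lambda t).
\]
Let $\nu_j$ be the largest of $1$ and the numbers $N_i(\eta2^{-i})$, $i\le j$.

Enlarging $I$ decreases $\Delta_I$, so $N_j(y)\le4^iN_{j-i}(y)$ for $i\le j$. Also $N_j\le4^j$. Choosing $i$ with $\lambda\le2^i<2\lambda$, we obtain
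\begin{equation}\label{scale}
N_j(\lambda t)\le4\lambda^2\nu_j\qquad(\lambda\ge1).
\end{equation}
Since $Z$ is independent of $G_I'$ and $\PP(|Z|\le1)\ge1/2$, it follows that
\[
N'(\lambda)\le2N_j((\lambda+2)t)\le8(\lambda+2)^2\nu_j.
\]
There is a second bound. If $\Delta_I(G_I')\le\lambda t$, $|Z|>\lambda$, and $Z$ has the appropriate sign, then $|G_I'+Zg_I|$ attains its maximum in the strip over $I^*$. A point lies in at most four of these strips. Hence $N'(\lambda)\le4/\PP(Z>\lambda)$.

Combining the two bounds, we have for any $z>0$
\[
N_j(t)\le\E N'(1+2|Z|)\le\frac4{\PP(Z>1+2z)}+8\nu_j\,\E\big[(3+2|Z|)^2;\,|Z|>z\big].
\]
Choose the absolute constant $z$ so that the last term is at most $\nu_j/2$. The resulting inequality holds at every level $i\le j$, and $\nu_j$ is finite. So $\nu_j$ is bounded by an absolute constant. Now apply \eqref{scale} with $\lambda/\eta$ in place of $\lambda$.
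\end{proof}

Let $W_I$ be the restriction of $W$ to the strip over $I^*$, and let $\F_I$ be the $\sigma$-field generated by $W-W_I$. Put
\begin{gather*}
Y_I(x)=W_I(\psi_x),\qquad G_I=\G-Y_I,\qquad\xi_I=r^{-1/2}\sup_x|W_I([0,x])|,\\
W_I^*=\sup_x|(W-W_I)([0,x])|.
\end{gather*}
Then $W_I^*\le2W^*$, where $W^*$ is the supremum of $|W(J)|$ over all rectangles. L\'evy's maximal inequality, applied in each coordinate, gives
\begin{equation}\label{levy}
\PP\Big(\sup_x|W(J\cap[0,x])|>t\sqrt{C(J)}\Big)\le4e^{-t^2/2}.
\end{equation}
So $W^*$ has all moments and $\PP(\xi_I>t)\le4e^{-t^2/6}$. Moreover, $\xi_I$ is independent of $\F_I$ and $\|Y_I\|\le6\sqrt r\,\xi_I$. As $\PP(\xi_I\le4)\ge1/2$, Lemma \ref{few} yields
\begin{equation}\label{few2}
\sum_I\PP(\Delta_I(G_I)\le\lambda\sqrt r)\le\kappa\delta^{-p}\lambda^2\qquad(\lambda\ge1).
\end{equation}
For $u\in I^*$, the field $G_I(u,v)$ depends on $u$ only through the smooth coefficients in $\psi_{(u,v)}$. Hence, for points of $Q_{\delta/2}$,
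\begin{equation}\label{flat}
|G_I(u,v)-G_I(u',v)|\le\kappa\delta^{-1}rW_I^*\qquad(u,u'\in I^*).
\end{equation}
If $\tau\in Q_\delta$, then $\Delta_{\hat I}(\G)=0$, and so $\Delta_{\hat I}(G_{\hat I})\le12\sqrt r\,\xi_{\hat I}$. By independence and \eqref{few2},
\begin{equation}\label{xi}
\E[\xi_{\hat I}^4;\tau\in Q_\delta]\le\sum_{l\ge1}\sum_Il^4\,\PP(\xi_I\ge l-1)\,\PP(\Delta_I(G_I)\le12l\sqrt r)\le\kappa\delta^{-p}.
\end{equation}

\begin{lemma}\label{ui}
Let $\Omega_h=h^{-1/2}\sup\{|\G(x)-\G(\tau)|:|x-\tau|\le\|a\|h\}$. Then $\E\Omega_h^2=O(1)$ as $h\to0$.
\end{lemma}

\begin{proof}
Take $r$ with $\|a\|h\le r<4\|a\|h$, and suppose that $\tau\in Q_\delta$. If $r\le\delta/2$, then by \eqref{flat} the horizontal increments of $\G$ within distance $r$ of $\tau$ are at most $12\sqrt r\,\xi_{\hat I}+\kappa\delta^{-1}rW^*$. Vertical increments are bounded in the same way, with the coordinates exchanged. If $r>\delta/2$, then $\Omega_h\le\kappa M\delta^{-1/2}$. In either case, using \eqref{xi}, we get $\E[\Omega_h^4;\tau\in Q_\delta]\le\kappa\delta^{-p}$.

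Now apply the Cauchy--Schwarz inequality on $\{\tau\in Q_{1/8}\}$ and on each event $\{\tau\in Q_{2^{-i-1}}\setminus Q_{2^{-i}}\}$, $i\ge3$. The resulting series converges by \eqref{bd}.
\end{proof}

The next lemma describes $\G$ near its maximum. Put
\[
\zeta_1^h(t)=\frac{M-\sg\G(\tau_1+ht,\tau_2)}{\sqrt h},\qquad\zeta_2^h(t)=\frac{M-\sg\G(\tau_1,\tau_2+ht)}{\sqrt h}.
\]

\begin{lemma}\label{zoom}
\begin{itemize}
\item[(i)] For $j=1,2$, as $h\to0$, $(\tau,\zeta_j^h)$ converges in law to $(\tau,\sigma_j(\tau)R)$, with $R$ independent of $\tau$. Paths carry the topology of locally uniform convergence.
\item[(ii)] For every $\lambda>0$, $\ \sup\{|x-\tau|:|\G(x)|\ge M-\lambda\sqrt h\}=O_\PP(h)$.
\item[(iii)] For every Lipschitz function $f$, $\ \PP(\tau_1=f(\tau_2))=\PP(\tau_2=f(\tau_1))=0$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry it suffices to treat the first coordinate in each assertion.

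\textbf{Step 1: Brownian motion.} Let $w$ be a standard Brownian motion on $[-1,2]$ with $w(-1)=0$, and let $T$ be its maximizer. We use the following classical decomposition; see \cite{agp}. Given $(T,w(T),w(2))$, the paths $w(T)-w(T\pm\cdot)$ are independent three-dimensional Bessel bridges from $0$ to their positive end values. Put
\[
R_q(t)=q^{-1/2}\{w(T)-w(T+qt)\},\qquad T+qt\in[-1,2].
\]
Conditionally on the same three variables, as $q\to0$, we have in law
\begin{equation}\label{bes}
R_q\to R,\qquad\inf_{|t|\ge L}R_q(t)\to\inf_{|t|\ge L}R(t)\quad(L>0).
\end{equation}
The first limit follows by writing each bridge as the norm of a Brownian bridge in $\mathbb R^3$. For the second, note that each bridge is positive on the second half of its interval. On the first half it has a bounded density with respect to the Bessel process, which is transient. By scaling, the last infimum in \eqref{bes} is distributed as $\sqrt L$ times a positive variable.

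\textbf{Step 2: good strips.} Since $(\sg,\tau)$ is unique, there are numbers $d=d(r)\to0$, with $d\ge3r$, such that with probability tending to $1$,
\[
\sg'\G(x)\ge M-2r^{1/3},\ \sg'=\pm1\quad\Longrightarrow\quad\sg'=\sg,\ |x-\tau|\le d/2.
\]
Choose $r=r(h)\to0$ so that $q=h/r$ tends to $0$ slowly enough that $d/q\to0$.

Let $(\sg_I,x_I)$ be an $\F_I$-measurable maximizer of $\sg'G_I(x)$. Fix $\delta$ and $\Lambda\ge1$. Let $H_I\in\F_I$ be the event on which
\[
x_I\in Q_{2\delta},\qquad\Delta_I(G_I)\le\Lambda\sqrt r,\qquad W_I^*\le\Lambda,
\]
and every pair with $\sg'G_I(x)\ge\|G_I\|-r^{1/3}$ satisfies $\sg'=\sg_I$ and $|x-x_I|\le d$. Let $H_I$ be empty if $I$ misses $[\delta,1-\delta]$.

By a union bound, $\max_I\|Y_I\|\le r^{1/3}/4$ with probability tending to $1$. So \eqref{few2} and \eqref{xi} give
\begin{equation}\label{good}
\begin{gathered}
\sum_I\PP(H_I)=O(1),\\
\limsup_{h\to0}\PP(H_{\hat I}^c)\le\PP(\tau\notin Q_{3\delta})+\kappa\delta^{-p}\Lambda^{-4}+\PP(2W^*>\Lambda).
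\end{gathered}
\end{equation}
The last bound can be made arbitrarily small by choosing first $\delta$ and then $\Lambda$.

\textbf{Step 3: one strip.} In this step we condition on $\F_I$ and suppose that $H_I$ holds. All estimates are uniform in $I$ and in the conditioning, for fixed $\delta$ and $\Lambda$.

For small $h$, the square $V=\{x:|x-x_I|\le2d\}$ lies in $Q_\delta$, and its horizontal side contains $I^*$ in its interior. When $\|Y_I\|\le r^{1/3}/4$, every point with $|\G(x)|\ge M-r^{1/3}/2$ lies in $V$, and $\G$ has sign $\sg_I$ at that point.

Let $v_I$ be the second coordinate of $x_I$, and put $\sigma=\sigma_1(x_I)$. Since $c>0$, the function $\sigma_1$ is smooth and bounded below on $Q_\delta$. Define
\[
w(s)=\frac{\sg_I}{\sqrt r}\,W_I\Big(\I\{z_1\le u_I+rs\}\,\frac{\I\{z_2\le v_I\}-C_u(z_1,v_I)}{\sigma_1(z_1,v_I)}\Big).
\]
Under $C$, the conditional distribution function of $z_2$ given $z_1$ is $C_u(z_1,\cdot)$. Hence $w$ is a standard Brownian motion on $[-1,2]$, and it is constant on each side of this interval. We claim that, uniformly on $V$,
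\begin{equation}\label{app}
\sg_I\G(u,v)=\Theta+\sg_IG_I(u,v)+\sigma\sqrt r\,w\big((u-u_I)/r\big)+o_\PP(\sqrt h),
\end{equation}
where the random variable $\Theta$ does not depend on $(u,v)$.

To see this, first freeze the smooth coefficients in $Y_I(u,v)$ at $x_I$. This costs $O_\PP(d\sqrt r)$. Next replace $v$ by $v_I$ in the indicators. This costs $O_\PP(\sqrt{rd})$ by \eqref{levy}, since $c$ is bounded on $Q_\delta$. What remains is a constant plus
\[
W_I\big(\I\{z_1\le u\}(\I\{z_2\le v_I\}-C_u(x_I))\big).
\]
This differs from $\sg_I\sigma\sqrt r\,w$ by a martingale in $u$ with total variance $O(rd^2)$. As $rd=o(h)$, the claim follows. By \eqref{flat}, for $u\in I^*$ we may also replace $G_I(u,v)$ by $G_I(u_I,v)$ in \eqref{app}.

Let $v_I'$ be an $\F_I$-measurable maximizer of $\sg_IG_I(u_I,\cdot)$ over the vertical side of $V$. Subtract $\Theta+\sg_IG_I(u_I,v_I')$ from $\sg_I\G$ and divide by $\sigma\sqrt r$. Up to $o_\PP(\sqrt q)$, the resulting function on $V$ has the following properties.
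\begin{itemize}
\item For $s\in[-1,2]$, its maximum on the line $u=u_I+rs$ and its value at $(u_I+rs,v_I')$ both equal $w(s)$.
\item Its suprema to the left and to the right of $I^*$ equal $\ell_-$ and $\ell_++w(2)$, where $\ell_\pm$ are $\F_I$-measurable.
\end{itemize}
The laws of $T$, $w(T)$ and $w(T)-w(2)$ have no atoms. So, with probability tending to $1$ uniformly in $\ell_\pm$, $w(T)$ differs from $\max(\ell_-,\ell_++w(2))$ by more than $q^{1/4}$.

If $w(T)$ is the smaller of the two, then $\tau_1\notin I$. If it is the larger, every point with $|\G(x)|\ge M-\lambda\sqrt h$ has $x_1=u_I+rs$, where $s\in[-1,2]$ and
\begin{equation}\label{near}
w(T)-w(s)\le(\lambda/\sigma+o_\PP(1))\sqrt q.
\end{equation}
Taking $\lambda=0$ and using \eqref{bes}, we get in this case
\begin{equation}\label{tau}
\tau_1=u_I+rT+o_\PP(h).
\end{equation}
Therefore $\{\hat I=I\}$ coincides, up to conditional probability $o(1)$, with
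\[
E_I=\{T\in[0,1),\ w(T)>\max(\ell_-,\ell_++w(2))\}.
\]
On $E_I$, \eqref{tau} and \eqref{app} with $v=\tau_2$ give $\zeta_1^h=\sigma R_q+o_\PP(1)$, locally uniformly. Given $\F_I$, the event $E_I$ depends only on $(T,w(T),w(2))$. Hence, by \eqref{bes}, for bounded Lipschitz functions $\varphi$ and $F$,
\[
\E\big[\varphi(\tau)F(\zeta_1^h/\sigma_1(\tau));\hat I=I\,\big|\,\F_I\big]=\E F(R)\;\E\big[\varphi(\tau);\hat I=I\,\big|\,\F_I\big]+o(1).
\]
Here we used $\tau-x_I=o_\PP(1)$.

\textbf{Step 4: summing over strips.} Integrate the last relation over $H_I$ and sum over $I$. By \eqref{good}, the errors add up to $o(1)$, and the omitted event has arbitrarily small probability. This proves (i). Summing in the same way the conditional bounds given by \eqref{near}, \eqref{tau} and \eqref{bes} proves (ii).

For (iii), Step 3 shows that on $H_{\hat I}$ we have $|\G(\tau_1,v'_{\hat I})|\ge M-\sqrt h$, except with probability $o(1)$. By (ii), now available for both coordinates, $v'_{\hat I}-\tau_2=O_\PP(h)=o_\PP(r\sqrt q)$ on that event. So, except with probability $o(1)$, the conditions $H_I$, $\hat I=I$ and $\tau_1=f(\tau_2)$ force
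\[
|T-(f(v_I')-u_I)/r|\le\sqrt q.
\]
This event has conditional probability $o(1)$ given $\F_I$, uniformly in $I$. Now (iii) follows from \eqref{good}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
We have $0\le D_h\le M-\sg S_h\G(\tau)\le\sqrt h\,\Omega_h$. So Lemma \ref{ui} gives $\E D_h^2=O(h)$. For $L>0$ put
\[
D_{h,L}=M-\max_{t\in[-L,L]^2}\sg S_h\G(\tau+ht),\qquad\Gamma_j^{h,L}=\min_{|t|\le L}\int\zeta_j^h(t+a(\tau_j)s)k(s)\,ds,
\]
where $S_h\G=0$ outside the open square. The variables $D_{h,L}/\sqrt h$ and $\Gamma_j^{h,L}$ lie in $[0,\Omega_h]$. They are therefore uniformly integrable in $h$ and $L$.

If $|S_h\G(x)|\ge M-\sqrt h\,\Omega_h$, then $|\G|\ge M-\sqrt h\,\Omega_h$ at some point within $\|a\|h$ of $x$. Lemma \ref{zoom}(ii) and the continuity of $\G$ thus give
\[
\lim_{L\to\infty}\limsup_{h\to0}\PP(D_h\ne D_{h,L})=0.
\]

On $Q_\delta$, the rectangular increments of $\G$ over rectangles with sides $O(h)$ are uniformly $O_\PP(h\sqrt{\log(1/h)})$. For the term $W([0,x])$ this follows from \eqref{levy} and a union bound. Each other term is a product of a smooth coefficient and a bounded process depending on at most one coordinate, and contributes $O(hW^*)$. Hence, locally uniformly in $t$,
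\[
h^{-1/2}\{M-\sg\G(\tau+ht)\}=\zeta_1^h(t_1)+\zeta_2^h(t_2)+o_\PP(1).
\]
Also $T_{hs}(\tau_j+ht_j)=\tau_j+h(t_j+a(\tau_j)s)+o(h)$, and the processes $\zeta_j^h$ are tight. It follows that
\[
D_{h,L}/\sqrt h=\Gamma_1^{h,L}+\Gamma_2^{h,L}+o_\PP(1).
\]
By Lemma \ref{zoom}(i), uniform integrability and Brownian scaling,
\[
\lim_{h\to0}\E\Gamma_j^{h,L}=\E\Big[\sigma_j(\tau)\sqrt{a(\tau_j)}\min_{|t|\le L/a(\tau_j)}\int R(t+s)k(s)\,ds\Big].
\]
Letting $L\to\infty$ gives $\E D_h/\sqrt h\to A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
\textbf{Existence.} Expand the density in (G.1), for $g=\eps b^\delta$, in Hermite polynomials. The odd terms are orthogonal to $M$, which is unchanged when $W$ is replaced by $-W$. The terms of degree at least four have total $L^2$ norm $O(\eps^4\delta^{-4p_0})$. This proves \eqref{Bd}, with
\[
B_\delta=\tfrac12\E\big[M\big(W(\dot b^\delta)^2-\|\dot b^\delta\|_2^2\big)\big].
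\]
By \eqref{loc}, for every $m$ and all $\eps\le\delta^{p_0}$,
\[
\E\|\G+\eps b\|=\mu+B_\delta\eps^2+O(\eps^4\delta^{-4p_0}+\delta^m).
\]
Apply this to $\delta$ and to $\delta'\in[\delta/2,\delta]$, with $\eps=\delta^{2p_0+1}$ and $m=4p_0+4$. We get $|B_\delta-B_{\delta'}|=O(\delta^2)$, so $B_\delta$ has a finite limit $B$. Taking $\delta=\eps^{1/(4p_0)}$ then gives \eqref{B}.

\textbf{Positivity.} Choose a closed disc $O$, contained in some $Q_\delta$, on which $b$ has constant sign and $|b|\ge b_0>0$. Put $M_\pm=\max_O(\pm\G)$. By symmetry, $2(\E\|\G+\eps b\|-\mu)$ is the expectation of
\begin{equation}\label{tie}
\|\G+\eps b\|+\|\G-\eps b\|-2M\ \ge\ \max\{0,\ M_++M_--2M+2\eps b_0\}.
\end{equation}
By (G.1), with positive probability $M_\pm\in(5,6)$ and $|\G|<1$ outside $O$. By (G.2), applied to a small multiple of $\chi_\delta$, we may write $\G=G'+Z'\chi_\delta$, where $Z'$ is a nondegenerate normal variable independent of $G'$.

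Let $z_0=z_0(G')$ be the value of $Z'$ that makes $M_+=M_-$. On the event just described, $|Z'-z_0|<1/2$. So, with positive probability, the field $G'+z_0\chi_\delta$ has $M_+=M_->5$ and is smaller than $2$ in absolute value outside $O$. This event depends only on $G'$.

If in addition $|Z'-z_0|\le\eps b_0/2\le1$, then $2M-M_+-M_-=2|Z'-z_0|\le\eps b_0$. By independence, \eqref{tie} is thus at least $\eps b_0$ with probability at least $\eps/\kappa$, for small $\eps>0$. Hence $B>0$.
\end{proof}

\end{document}
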